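# Sequential Recovery of Hidden Edges and Their Functionals in Binary Image Models

Claude

*Autonomous unpublished manuscript*

A binary image is observed in noise at $n$ sequentially chosen points inside a window. The loss is an arbitrary seminorm, so the target may be a hidden part of the edge or a linear functional of it. For convex classes of polylogarithmic entropy, we reduce the minimax risk to a deterministic extremal problem, up to polynomial factors and an arbitrarily small relative change of $n$. For analytic edges this gives exact exponents. The sup-norm risk on a target set is $\exp\{-(1+o(1))\sqrt{2Cn/\kappa}\}$, where $C$ is the channel capacity and $\kappa$ is a minimal Green energy. The area under a periodic analytic edge requires asymptotically three quarters of the observations required by the edge itself.

*Key words:* binary image models, sequential designs, analytic continuation, optimal recovery, Green energy.

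## 1. Introduction

THE MODEL. Let $I_f(x,z)=\mathbf 1\{z\le f(x)\}$ be an image with unknown edge $f$. Only the cross-sections over a given set $E$, called the *window*, are accessible. We observe

$$Y_i=I_f(X_i,Z_i)\oplus\xi_i,\qquad (X_i,Z_i)\in E\times\mathbb R,\quad i=1,\dots,n,$$

where the $\xi_i$ are independent bits with $\mathbf P\{\xi_i=0\}=p\in(\frac12,1]$. Each design point may depend on the past and on auxiliary randomization. The capacity of this channel is

$$C=\log2+p\log p+(1-p)\log(1-p).$$

The edge belongs to a convex class $\mathcal F=-\mathcal F$ of functions which are real on $E$ and may be defined on a larger set. Given a seminorm $\|\cdot\|$, put

$$r_n=\inf\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|,$$

with the infimum over all designs and estimates. We assume that $\sup_E|f|$ and $\|f\|$ are bounded on $\mathcal F$, and normalize both bounds to 1. The letter $c$ denotes various positive constants.

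Rates for fully visible edges of finite smoothness were obtained by Korostelev [9] and by Castro and Nowak [2]. Golubev and Levit [6] studied the class $\mathcal F(\gamma,L)$ of real periodic functions with Fourier coefficients $|f_k|\le Le^{-2\gamma|k|}$, with the full window and the sup-norm. They placed $-\log r_n$ asymptotically between $\sqrt{2\gamma r(p)n}$ and $\sqrt{2\gamma Cn}$, where $r(p)<C$ for $p<1$.

Their lower bound counts the bits needed to describe the target. This count can be far too small. One hidden value $f(z)$ is described within $\varepsilon$ by $O(\log(1/\varepsilon))$ bits, but we shall see that finding it takes on the order of $\log^2(1/\varepsilon)$ observations. So we ask how much a sequential design is forced to learn about the edge in order to recover a given target.

THE RESULTS. A *weight* is a bounded function $w:E\to[0,\infty)$. One should think of $1/w(x)$ as the accuracy to which $f(x)$ is known. Write $|h|_w=\sup_Ew|h|$. Let $\mathcal H(w)$ be the logarithm of the largest number of elements of $\mathcal F$ with mutual $|\cdot|_w$-distances exceeding 1. Define

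$$\Delta(w)=\sup\{\|h\|:h\in\mathcal F,\ |h|_w\le1\},\qquad \rho(R)=\inf\{\Delta(w):\mathcal H(w)\le R\}.$$

Theorems 2 and 3 show that, for each $\eta\in(0,1)$, some $A$ and all large $n$,

$$n^{-A}\rho((1+\eta)Cn)\le r_n\le n^A\rho((1-\eta)Cn)+e^{-cn}.\tag1$$

The upper bound needs no further assumptions. The conditions for the lower bound cover analytic edges in any number of variables.

Theorems 4 and 5 evaluate $\rho$ for analytic continuation and for the area of the image. The special case of a fully visible periodic edge closes the gap in [6].

## 2. An Upper Bound

THE NOISE-FREE CASE. An idea of [6] is to predict the edge in a new cross-section from those already measured, and to search only the remaining interval. We give this idea a form which applies to any class.

Fix an integer $M\ge2$. For points $x_1,\dots,x_m\in E$, with repetitions allowed, put $w_0=0$ and

$$\ell_k(x)=\sup\{|h(x)|:h\in\mathcal F,\ |h|_{w_{k-1}}\le1\},$$

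$$\delta_k=\ell_k(x_k)/M,\qquad w_k=\max(w_{k-1},\delta_k^{-1}\mathbf 1_{\{x_k\}}).$$

We call the sequence a *chain* if all $\delta_k>0$. Then $|h|_{w_k}=\max_{j\le k}|h(x_j)|/\delta_j$. Note that the points alone determine the $\delta_k$. Step $k$ reduces the uncertainty about $f(x_k)$ by the factor $M$, which takes about $\log_2M$ noise-free observations.

A chain is *subordinate* to $w$ if $w(x_k)\delta_k>1$ for every $k$. In that case $w_m\le w$. A subordinate chain, possibly empty, is *complete* if it has no subordinate extension, that is, if $w\ell_{m+1}\le M$ on $E$.

The following triangular packing is a version of one used by Ullrich [13], after Pietsch, to compare sampling and entropy numbers.

**Lemma 1.** *Given a chain, suppose that $h_k(x_k)\ge M\delta_k/3$ and $|h_k(x_j)|\le2\delta_j$ for $j<k\le m$. Let $0<\lambda\le1/m$. Among the functions $\sum a_kh_k$ with $0\le a_k\le\lambda$, there are at least $(\lambda M/15)^m$ with mutual $|\cdot|_{w_m}$-distances at least 3.*

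*Proof.* Let the $a_k$ be multiples of $15/M$. If two coefficient vectors first differ at $k$, the functions differ at $x_k$ by at least $5\delta_k-2m\lambda\delta_k\ge3\delta_k$. □

**Proposition 1.** *Every chain of length $m\ge1$ satisfies*

$$m\log\frac M{15m}\le\mathcal H(w_m)\le m\log(2M).\tag2$$

*If a chain of length $m\ge0$ is complete for $w$, then $\Delta(w_m)\le M\Delta(w)$.*

The proof is in the Appendix.

CONSTANT EDGE WITH NOISY DATA. Now let the observations be $\mathbf 1\{Z_i\le\theta\}\oplus\xi_i$.

**Theorem 1** (Burnashev and Zigangirov [1]; see [6], Theorem 1). *For $0<R<C$ there is $c>0$ with the following property. For all large $b$, some procedure using $b$ observations at levels in $[0,1]$ gives $\hat\theta\in[0,1]$ with*

$$\sup_{\theta\in[0,1]}\mathbf P_\theta\{|\hat\theta-\theta|>e^{-Rb}\}\le e^{-cb}.$$

For $p=1$, bisection suffices. For $p<1$, the error exponent vanishes as $R\to C$, and gross errors dominate the expected loss. This is the reason for the constant $r(p)$ in [6]. We allow the search to reject its own result, as feedback codes do [16]. No separate confirmation phase will be needed.

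**Proposition 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $s$, some procedure using at most $(1+\eta)s/C$ observations either rejects or accepts an estimate $\hat\theta$, and satisfies*

$$\mathbf P_\theta\{\text{reject}\}\le e^{-cs},\qquad |\theta|\le1,\tag3$$

$$\mathbf E_\theta|\hat\theta-\theta|\mathbf 1\{\text{accept}\}\le e^{-s}(1+|\theta|),\qquad\theta\in\mathbb R.\tag4$$

This too is proved in the Appendix. It matters that (4) holds even if the predicted interval $[-1,1]$ is wrong.

THE GENERAL CASE. Kacewicz and Plaskota [8] studied recovery from data of variable precision, with a prescribed price for each datum. Donoho [4] related optimal recovery to estimation in Gaussian noise. In our model the price of a measurement depends on all the others, and the total price turns out to be $\mathcal H(w)/C$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $A,c>0$, depending only on $\eta$ and $p$, such that the upper bound in (1) holds for all large $n$. The cross-sections can be chosen in advance.*

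*Proof.* Put $M=n^A$ and $s=(A+2)\log n$. Choose the integer $A$ so large that the right side of (3) is at most $n^{-2}$ and

$$\frac1{(1+\eta)(A+2)}>\frac{1-\eta}{A-1}.\tag5$$

Let $\mathcal H(w)\le(1-\eta)Cn$. By (2), a subordinate chain of length $m\le n/15$ has

$$m\le\frac{(1-\eta)Cn}{(A-1)\log n}.\tag6$$

So for large $n$ there is a complete chain satisfying (6). Fix it, together with a finite 1-net $\mathcal N\subset\mathcal F$ for $|\cdot|_{w_m}$.

*The procedure.* We keep accepted values $v_1,\dots,v_{k-1}$ and a scale $\Lambda$. Initially $k=\Lambda=1$. Let $\bar f\in\mathcal N$ minimize $\max_{j<k}|\bar f(x_j)-v_j|/\delta_j$. An *attempt* applies Proposition 2 to

$$\theta=\frac{f(x_k)-\bar f(x_k)}{3\Lambda M\delta_k}.$$

- On acceptance, put $v_k=\bar f(x_k)+3\Lambda M\delta_k\hat\theta$ and increase $k$ by one.
- On rejection, replace $\Lambda$ by $n\Lambda$.

After $m$ acceptances, output the updated $\bar f$. If this has not happened within $n_0=\lfloor Cn/((1+\eta)s)\rfloor\le n$ attempts, output 0. At most $n$ observations are used.

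*The risk.* Put $V=\max\{1,\max_{j<k}|v_j-f(x_j)|/\delta_j\}$. The minimum defining $\bar f$ is at most $V+1$, so $|\bar f-f|_{w_{k-1}}\le3V$. Also $(\bar f-f)/(3V)\in\mathcal F$. Hence $|\theta|\le V/\Lambda$ at each attempt, and after $m$ acceptances

$$\|\bar f-f\|\le3V\Delta(w_m)\le3VM\Delta(w).\tag7$$

Consider $\Phi=\max(\Lambda,nV)$ during one attempt, conditionally on the past. If $\Lambda<V$, rejection leaves $\Phi$ unchanged. If $\Lambda\ge V$, rejection has probability at most $n^{-2}$ and increases $\Phi$ by at most $n\Phi$. Acceptance increases $\Phi$ by at most $3n\Lambda M|\hat\theta-\theta|$. By (4), its expected contribution is at most $3(\Lambda+V)/n\le6\Phi/n$.

Thus each attempt multiplies $\mathbf E\Phi$ by at most $1+7/n$. At the end, $\mathbf E\Phi\le e^7n$, and so $\mathbf EV\le e^7$.

If the chain is unfinished, then $\Phi\ge n^{n_0-m}$. By (5), (6) and Markov's inequality, this has probability at most $e^{-cn}$. Together with (7), this bounds the risk by $3e^7n^A\Delta(w)+e^{-cn}$. Take the infimum over $w$ and increase $A$ by one. □

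## 3. A Lower Bound

Put $\|h\|_*=\max(\|h\|,\sup_E|h|)$. We impose two conditions.

**(C1)** Some $f^0\in\mathcal F$ satisfies $c_0:=\inf_E|f^0|>0$.

**(C2)** For some $\beta>0$ and all small $\varepsilon$, every subset of $\mathcal F$ with mutual $\|\cdot\|_*$-distances exceeding $\varepsilon$ has at most $\exp\{\log^\beta(1/\varepsilon)\}$ elements.

Condition (C2) holds for uniformly bounded holomorphic functions on a domain in $\mathbb C^d$ whenever $\|\cdot\|_*$ is dominated by the maximum over a compact subset. To see this, cover that subset by finitely many polydiscs and round the Taylor coefficients of degree $O(\log(1/\varepsilon))$.

**Theorem 3.** *Assume (C1) and (C2). For every $\eta\in(0,1)$ there is $A$ such that the lower bound in (1) holds for all large $n$. Moreover, uniformly over designs and estimates,*

$$\inf_{f\in\mathcal F}\mathbf P_f\{\|\hat f-f\|<n^{-A}\rho((1+\eta)Cn)\}\to0.$$

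The proof extracts a weight from an arbitrary design, namely the reciprocal of the distance from its design points to the true edge. The capacity limits the length of chains subordinate to this weight. On the other hand, perturbations which are small in this weight cannot be detected.

We may assume $\Delta(0)>0$, since otherwise there is nothing to prove. Throughout this section $n$ is large.

3.1. A PRIOR DISTRIBUTION. Fix an integer $B>2\beta$.

**Lemma 2.** *There are $f_1,\dots,f_N\in\mathcal F$, $1\le N\le n^B$, such that every $h\in\mathcal F$ has an approximation*

$$\tilde h=\sum b_jf_j,\qquad |b_j|\le1,\qquad\|h-\tilde h\|_*\le e^{-n^2}.$$

*Proof.* We use the standard device of a maximal dissociated family. Consider families in $\mathcal F$ whose $2^N$ subset sums are more than $e^{-n^2}$ apart. The family $\{f^0\}$ is one of them. Dividing the sums by $N$ and applying (C2) gives $N\log2\le(n^2+\log N)^\beta$. This excludes $N=n^B$, so a maximal family exists and has $N<n^B$.

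After $h$ is adjoined to it, two subset sums are within $e^{-n^2}$. Exactly one of them contains $h$, and their difference gives $\tilde h$. □

Let $\pi$ be the law of $f_a=\sum a_jf_j\in\mathcal F$, with $a$ uniform on the cube $[-1/N,1/N]^N$. Choose an integer $A_0$ with

$$(1+\eta)(A_0-2B-2)/A_0>1+\eta/2,\tag8$$

and put

$$M=n^{A_0},\qquad m=\lfloor(1+\eta)Cn/\log(2M)\rfloor.$$

Multiples of $f^0$ show that $\ell_k\ge c_0\min(1,\delta_1,\dots,\delta_{k-1})$. By induction, every sequence in $E$ is a chain, and

$$\ell_k(x)/M\ge(c_0/M)^k\ge e^{-cn},\qquad x\in E,\quad k\le m.\tag9$$

**Lemma 3.** *For every chain of length $m$ and all real $z_1,\dots,z_m$,*

$$\pi\{f:|f(x_k)-z_k|\le\delta_k,\ k\le m\}\le e\,(15mN^2/M)^m.$$

*Proof.* Choose $h_k\in\mathcal F$ with $|h_k|_{w_{k-1}}\le1$ and $h_k(x_k)\ge M\delta_k/2$. By (9), the approximations $\tilde h_k$ satisfy the assumptions of Lemma 1. Apply it with $\lambda=1/(mN^2)$. The resulting functions have coefficients at most $N^{-2}$ in absolute value with respect to $f_1,\dots,f_N$.

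The set in the statement has $|\cdot|_{w_m}$-diameter at most 2. Its translates by these coefficient vectors are therefore disjoint in $\mathbb R^N$. They lie in a cube whose volume is $(1+1/N)^N\le e$ times that of the original cube. □

3.2. THE WEIGHT GENERATED BY A DESIGN. We condition on the auxiliary randomization; all bounds will be uniform in it. The design and the estimate are then functions of $y=(Y_1,\dots,Y_n)$.

Draw $f$ from $\pi$, and independently draw $u$ uniformly from $[0,1]$. Put

$$d_i=|f(X_i)-Z_i|,\qquad t_i=\lfloor\log d_i+u\rfloor,\qquad w(x)=\max_{i:X_i=x}e^{-t_i-1},$$

with $w=0$ at unvisited points. Since $\tilde f^0$ has no zeros on $E$, each $f(x)$ has a continuous distribution, and so all $d_i>0$ almost surely. Note that

$$d_i<e^{t_i+1}\le e^2d_i.\tag{10}$$

**Lemma 4.** *With probability tending to one, no chain of length $m$ is subordinate to $w$.*

*Proof.* By (10), such a chain has the form $X_{i_1},\dots,X_{i_m}$ with $d_{i_k}\le\delta_k$. For fixed $y$ there are $n^m$ sequences of indices. By Lemma 3, the edges admitting one of them have $\pi$-measure at most $e(15nmN^2/M)^m$.

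We now count as in the strong converse of Wolfowitz [15]. Call a noise word of length $n$ *$\alpha$-typical* if its probability is at most $2^{-n}e^{(C+\alpha)n}$. For fixed $\alpha>0$, Hoeffding's inequality shows that the noise is atypical with probability at most $e^{-cn}$. The pair $(f,y)$ determines the noise word, whose probability is $\mathbf P_f\{Y=y\}$.

Take $\alpha=\eta C/4$ and sum over the $2^n$ words $y$. The probability that a subordinate chain of length $m$ exists is at most

$$e^{-cn}+\exp\{1+(1+\eta/4)Cn-m(A_0-2B-2)\log n\}.$$

This tends to zero by (8). □

*Proof of Theorem 3.* Write $\rho=\rho((1+\eta)Cn)$. On the event in Lemma 4, there is a complete chain of length $m'<m$. Proposition 1 gives $\rho\le\Delta(w_{m'})\le M\Delta(w)$. Completeness and (9) give $w\le e^{cn}$, and hence $\Delta(w)\ge e^{-cn}\Delta(0)$.

Choose $h\in\mathcal F$ with $|h|_w\le1$ and $\|h\|\ge\Delta(w)/2$. Its approximation $\tilde h=\sum b_jf_j$ then satisfies

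$$|\tilde h|_w\le2,\qquad\|\tilde h\|\ge\Delta(w)/3\ge\rho/(3M).\tag{11}$$

We make these choices as functions of $(y,t_1,\dots,t_n)$, which takes countably many values. By (10), $|\tilde h(X_i)|\le15d_i$.

Put $\tau=(nN)^{-2}$. Let $G$ be the set of triples $(a,u,y)$ such that:

- the event in Lemma 4 occurs;
- $|a_j|\le1/N-\tau$ for all $j$;
- every $\log d_i+u$ is more than $30\tau$ away from the integers.

The last two conditions fail with probabilities at most $N^2\tau$ and $60n\tau$. Thus $\mathbf P(G)\to1$. Define on $G$ the maps

$$\Psi_j(a,u,y)=(a+j\tau b/n,\,u,\,y),\qquad j=1,\dots,n.$$

Each map keeps $a$ in the cube and multiplies every $f(X_i)-Z_i$ by a number in $[1-15\tau,1+15\tau]$. It therefore preserves the likelihood of $y$ and all the $t_i$. In particular, $b$ can be read off from the image point. So $\Psi_j$ is injective and is a translation on each of countably many pieces. Consequently it preserves probability.

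Let $G'=G\cap\{\|\hat f-f\|<\tau\rho/(6nM)\}$. Suppose that $\Psi_j$ and $\Psi_{j'}$ send two points of $G'$ to the same point. These two points share $y$, $\hat f$ and $\tilde h$, and their edges differ by $(j-j')\tau\tilde h/n$. By (11) and the triangle inequality, $j=j'$.

The sets $\Psi_j(G')$ are therefore disjoint, and $\mathbf P(G')\le1/n$. So with probability tending to one, $\|\hat f-f\|\ge\tau\rho/(6nM)$. Both assertions follow with $A=A_0+2B+4$. □

**Remark 1.** Symmetry is inessential. Let $\mathcal G$ be a convex class, for instance one restricted by $0\le f\le1$, and define $\rho$, (C1) and (C2) through $\mathcal F=(\mathcal G-\mathcal G)/2$. Then (1) holds for $\mathcal G$. Indeed, $\mathcal G$ lies in a translate of $2\mathcal F$. Conversely, if $f_j=(g_j-g_j')/2$, then adding $\sum(g_j+g_j')/(2N)$ moves the support of $\pi$ into $\mathcal G$.

## 4. Recovery of Analytic Edges

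4.1. HIDDEN EDGES AND AREAS. Let $D$ be a bounded, finitely connected domain in $\mathbb C$ or in the cylinder $\mathbb C/\mathbb Z$. Assume that it is symmetric under conjugation and that no boundary component is a point. Let $\mathcal A(D)$ consist of the holomorphic functions with $|f|\le1$ and $f(\bar z)=\overline{f(z)}$.

The window $E\subset D$ is a finite union of nondegenerate closed real intervals. The circle $\mathbb T=\mathbb R/\mathbb Z$ is allowed.

Let $g$ be the Green function of $D$, with singularity $-\log|x-y|$. For a positive measure $\mu$, write

$$U^\mu(z)=\int g(z,x)\,d\mu(x),\qquad\mathcal I(\mu)=\int U^\mu d\mu.$$

For a compact *target* $T\subset D$, define

$$\kappa=\inf\{\mathcal I(\mu):\operatorname{supp}\mu\subset E,\ U^\mu\ge1\text{ on }T\}.\tag{12}$$

This number is finite. It is positive whenever $T$ contains an interval or a point outside $E$.

**Theorem 4.** *Let $\mathcal F=\mathcal A(D)$, $\|f\|=\max_T|f|$ and $\kappa>0$. Then*

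$$\log r_n\sim-\sqrt{2Cn/\kappa}.$$

*For $E,T\subset\mathbb T$, the same holds for $\mathcal F(\gamma,L)$, with $D=D_\gamma=\{|\operatorname{Im}z|<\gamma/\pi\}/\mathbb Z$.*

The stability of analytic continuation at a prescribed error level on the window is studied in [3], [7] and [12]. Here the error levels are chosen point by point, and Theorem 4 determines their least total cost.

For one hidden point the answer is explicit. Let $R(D,z)$ be the inner radius, defined by $\log R(D,z)=\lim_{x\to z}[g(x,z)+\log|x-z|]$.

**Corollary.** *The minimax risk of estimating $f(z)$, $z\in D\setminus E$, over $\mathcal A(D)$ satisfies*

$$\log r_n\sim-\sqrt{2Cn\log\frac{R(D,z)}{R(D\setminus E,z)}}.$$

**Theorem 5.** *Let $\mathcal F=\mathcal F(\gamma,L)$ and $E=\mathbb T$. The minimax risk of estimating the area $\int_0^1f$ satisfies*

$$\log r_n\sim-\sqrt{8\gamma Cn/3}.$$

For $E=T=\mathbb T$ we shall find $\kappa=1/\gamma$, so the exponent in the lower bound of [6] is attained. Thus accuracy $\varepsilon$ takes asymptotically $\log^2(1/\varepsilon)/(2\gamma C)$ observations for the whole edge, and three quarters of this number for the area.

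4.2. ENTROPY AND DISCRETE ENERGY. Let $\mathcal F=\mathcal A(D)$. Conditions (C1) and (C2) hold for both losses. Put

$$Q(t)=\inf\{\mathcal H(w):\Delta(w)\le e^{-t}\}.$$

If $Q(t)\sim qt^2$ with $q>0$, then $\log\rho(R)\sim-\sqrt{R/q}$. By (1), this implies

$$\log r_n\sim-\sqrt{Cn/q}.\tag{13}$$

Identify a finite set $S\subset E$ with its counting measure, and put

$$\mathcal E(S)=\frac12\sum_{x,y\in S,\ x\ne y}g(x,y),\qquad J_w(S)=\sum_{x\in S}\log w(x)-\mathcal E(S).$$

The next lemma is the Blaschke product construction familiar from the theory of widths [5], [14].

**Lemma 5.** *There is $c>0$ such that, for every finite $S\subset E$ and $z\in E\cup T$, some $h\in\mathcal A(D)$ satisfies $|h|\le e^{-U^S}$ in $D$ and $|h(z)|\ge ce^{-U^S(z)}$.*

*Proof.* Regard $D$ as a bounded plane domain with coordinate $\zeta$, using $\zeta=e^{2\pi iz}$ in the cylindrical case. The function $e^{-U^S}$ is the modulus of a multivalued holomorphic function, which acquires a unimodular factor around each hole. Fix a point $a_j$ in each hole and multiply by

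$$\prod_j\big((\zeta-a_j)/\operatorname{diam}D\big)^{\alpha_j},\qquad0\le\alpha_j<1,$$

with exponents which cancel these factors. The modulus of the multiplier is at most 1. On $E\cup T$ it is bounded below, uniformly in the exponents.

Let $F$ be the resulting function in the original coordinate, and put $F^*(z)=\overline{F(\bar z)}$. Since $U^S$ is symmetric, one of $(F+F^*)/2$ and $(F-F^*)/(2i)$ is the required function. □

**Lemma 6.** *For any $x_1,\dots,x_k\in E$ and $h_1,\dots,h_k\in\mathcal F$,*

$$e^{\mathcal H(w)}\ge|\det(w(x_i)h_j(x_i))|/k!.\tag{14}$$

*If $w$ is supported on $m$ points, then*

$$|\mathcal H(w)-\max_SJ_w(S)|\le cm\log(m+2).\tag{15}$$

*Proof.* The image of $\mathcal F$ under $h\mapsto(w(x_i)h(x_i))_{i\le k}$ is covered by $e^{\mathcal H(w)}$ cubes of side 2. It contains a cross-polytope of volume $2^k|\det|/k!$. This proves (14).

For $S=\{x_1,\dots,x_k\}$, take $h_j$ from Lemma 5 with zeros $x_1,\dots,x_{j-1}$ and $z=x_j$. The matrix in (14) is then triangular, with $|\det|\ge c^ke^{J_w(S)}$. This gives the lower bound for $\mathcal H(w)$ in (15).

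For the upper bound, let $K\subset\mathbb R^m$ be the compact image of $\mathcal F$ corresponding to the whole support. From $K$ and the coordinate unit vectors, choose $v_1,\dots,v_m$ with the largest absolute determinant $\Omega$. By Cramer's rule, $P=\sum[-1,1]v_j$ contains $K$ and the unit vectors. Unit cubes centred in $K$ therefore lie in $(1+m/2)P$. Comparing volumes gives $e^{\mathcal H(w)}\le(m+2)^m\Omega$.

Now $\Omega$ is the absolute value of a determinant as in (14), of some order $0\le k\le m$. It remains to show that

$$|\det(h_j(x_i))|\le k!\,e^{-\mathcal E(\{x_1,\dots,x_k\})}.$$

Put $S'=\{x_1,\dots,x_{k-1}\}$. By induction and expansion in the last row, the determinant is bounded by $k!e^{-\mathcal E(S')}$ as a holomorphic function of $x_k\in D$. It vanishes on $S'$, so the maximum principle supplies the further factor $e^{-U^{S'}(x_k)}$. □

We record two facts for use as $t\to\infty$.

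*Thinning.* Suppose that $w=w^{(t)}$ satisfies $\mathcal H(w)=O(t^2)$ or $\sup_SJ_w(S)=O(t^2)$. Take $M=\lceil e^{\sqrt t}\rceil$. By (2) and (15), the length of a subordinate chain satisfies

$$m\log(M/(15m))\le O(t^2)+cm\log(m+2).$$

This excludes $m=\lceil t^{7/4}\rceil$. A complete chain therefore gives a weight $w'\le w$, supported on at most $t^{7/4}$ points, with

$$\Delta(w')\le e^{o(t)}\Delta(w),\qquad\mathcal H(w')=\max_SJ_{w'}(S)+o(t^2).\tag{16}$$

*Passage to measures.* Since $g$ has a positive lower bound on $E\times E$, we have $\mathcal E(S)\ge c|S|(|S|-1)$. If the measures $t^{-1}S_t$ converge weakly to $\nu$ along a sequence, then

$$\liminf t^{-2}\mathcal E(S_t)\ge\mathcal I(\nu)/2.\tag{17}$$

Indeed, replace $g$ by the continuous kernel $\min(g,b)$, whose diagonal contributes $o(1)$, and then let $b\to\infty$.

4.3. PROOF OF THEOREM 4. We use three classical facts about Green potentials; see [10], [11].

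- **(P1)** A compactly supported measure of finite energy is an increasing limit of measures with continuous potentials.
- **(P2)** If a sequence of measures $\nu_j$ on $E$ converges weakly to $\nu$, then $\liminf U^{\nu_j}=U^\nu$ outside a polar subset of $E$.
- **(P3)** A compact $K\subset D$ carries a measure of energy $\operatorname{cap}K$ whose potential equals 1 at every regular point of $K$, in particular on every nondegenerate interval in $K$. This capacity is continuous along decreasing sequences of compact sets and vanishes on polar sets.

*Upper bound for $Q$.* Fix $\eta>0$ and a nearly optimal measure in (12). By (P1) and compactness of $T$, its approximations eventually have potentials exceeding any given number below 1 on $T$. Rescaling one of them gives a measure $\mu$ admissible in (12), with $U^\mu$ continuous and $\mathcal I(\mu)\le\kappa+\eta$.

Put $w=e^{tU^\mu}$ on $E$, and let $h\in\mathcal F$ have $|h|_w\le1$. The function $\log|h|+tU^\mu$ is upper semicontinuous in $D$, subharmonic in $D\setminus E$ and nonpositive on $E$. Its upper limits at $\partial D$ are nonpositive. By the maximum principle, $\Delta(w)\le e^{-t}$.

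Sets with $J_w(S_t)\ge0$ have $O(t)$ points. Along a sequence with $t^{-1}S_t\to\nu$, (17) gives

$$\limsup t^{-2}J_w(S_t)\le\int U^\mu d\nu-\tfrac12\mathcal I(\nu)\le\tfrac12\mathcal I(\mu),$$

because the Green kernel is positive definite. Hence $\sup_SJ_w(S)\le(\mathcal I(\mu)/2+o(1))t^2$. Applying (16) and letting $\eta\to0$, we get $\limsup Q(t)/t^2\le\kappa/2$.

*Lower bound for $Q$.* Take a weight within 1 of the infimum $Q(t)$ and thin it. Call the result $w$, so that $\mathcal H(w)\le Q(t)+1$ and $\Delta(w)\le e^{-t+o(t)}$. Let $S=S_t$ maximize $J_w$.

Adding a point cannot increase $J_w$, so $\log w\le U^S$ on $E$. The functions of Lemma 5 therefore have $|h|_w\le1$. It follows that

$$U^S\ge t-o(t)\quad\text{on }T.\tag{18}$$

Removing a point cannot increase $J_w$ either, so $\log w(x)\ge U^{S\setminus\{x\}}(x)$ for $x\in S$. Summing gives $J_w(S)\ge\mathcal E(S)$. By (16),

$$Q(t)\ge\mathcal E(S_t)-o(t^2).$$

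In particular, $|S_t|=O(t)$. Choose a sequence which attains $\liminf Q(t)/t^2$ and along which $t^{-1}S_t\to\nu$. By (17), this lower limit is at least $\mathcal I(\nu)/2$.

It remains to show that $\mathcal I(\nu)\ge\kappa$. Fix $\eta\in(0,1)$. By (18) and (P2), the compact set $Z=\{z\in T:U^\nu(z)\le1-\eta\}$ is a polar subset of $E$. Apply (P3) to $\{x\in E:\operatorname{dist}(x,Z)\le1/j\}$. This gives measures $\sigma_j$ on $E$ with $U^{\sigma_j}=1$ on $Z$ and $\mathcal I(\sigma_j)\to0$.

The measures $(1-\eta)^{-1}\nu+\sigma_j$ are admissible in (12). By the triangle inequality for $\mathcal I^{1/2}$, we get $\kappa\le(1-\eta)^{-2}\mathcal I(\nu)$. Thus $Q(t)\sim\kappa t^2/2$, and (13) applies.

*The periodic class.* For $\gamma'<\gamma$ and a suitable $L'$,

$$L\mathcal A(D_\gamma)\subset\mathcal F(\gamma,L)\subset L'\mathcal A(D_{\gamma'}).\tag{19}$$

Separation of variables gives the Green function of $D_\gamma$ at real points:

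$$g_\gamma(x,y)=\gamma+\sum_{k\ge1}\frac{\tanh2\gamma k}k\cos2\pi k(x-y).$$

So $g_\gamma-g_{\gamma'}\to0$ uniformly as $\gamma'\to\gamma$. Since $g_\gamma$ has a positive lower bound, the ratio of the kernels tends uniformly to 1. Therefore $\kappa$ is continuous in $\gamma$, and (19) finishes the proof. □

Lebesgue measure on $\mathbb T$ has potential $\gamma$ on $\mathbb T$. The Cauchy–Schwarz inequality for energies gives

$$\mathcal I(\nu)\ge\gamma\,\nu(\mathbb T)^2.\tag{20}$$

For $E=T=\mathbb T$, every admissible measure has mass at least $1/\gamma$, and the uniform measure of that mass is admissible. Hence $\kappa=1/\gamma$.

*Proof of the Corollary.* Let $\sigma$ be the balayage onto $E$ of the unit mass at $z$. Its potential is $g(\cdot,z)-g_{D\setminus E}(\cdot,z)$, which equals $g(\cdot,z)$ on $E$. Therefore

$$\mathcal I(\sigma)=U^\sigma(z)=\log\frac{R(D,z)}{R(D\setminus E,z)}.$$

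For $\mu$ on $E$ we have $U^\mu(z)=\int U^\sigma d\mu\le\sqrt{\mathcal I(\sigma)\mathcal I(\mu)}$, with equality for multiples of $\sigma$. So $\kappa=1/\mathcal I(\sigma)$. □

4.4. PROOF OF THEOREM 5. By (13) and (19), it suffices to prove $Q(t)\sim3t^2/(8\gamma)$ for $\mathcal A(D_\gamma)$ and $\|h\|=|\int_0^1h|$.

*Upper bound for $Q$.* Put $w=e^t$ at $m=\lceil t/(2\gamma)\rceil$ equidistant points, and $w=0$ elsewhere. The trapezoidal rule has error at most $\sum_{j\ne0}e^{-2\gamma|j|m}$, so $\Delta(w)\le ce^{-t}$. By (15), (17) and (20),

$$\limsup t^{-2}\mathcal H(w)\le\max_{0\le a\le1/(2\gamma)}\Big(a-\frac{\gamma a^2}2\Big)=\frac3{8\gamma}.$$

*Lower bound for $Q$.* After thinning, take a weight $w$ supported on $x_1,\dots,x_m$, with $m\le t^{7/4}$, $\mathcal H(w)\le Q(t)+1$ and $\Delta(w)\le\varepsilon=e^{-t+o(t)}$. On the linear span of the class,

$$\Big|\int_0^1h\Big|\le\varepsilon\max\Big(\sup_{D_\gamma}|h|,|h|_w\Big).$$

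By the Hahn–Banach theorem, extend this functional from the pairs $(h,(w(x_i)h(x_i))_i)$ to the product space with the maximum norm. We obtain real numbers $c_i$ such that

$$|c_i|\le\varepsilon w(x_i),\qquad\Big|\int_0^1h-\sum c_ih(x_i)\Big|\le\varepsilon\sup_{D_\gamma}|h|.\tag{21}$$

Fix $\eta\in(0,1)$, and put $K=\lfloor(1-\eta)t/(4\gamma)\rfloor$ and $d=2K+1$. Let $\varphi(x)\in\mathbb R^d$ have the components $1$, $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, $1\le k\le K$. A component of frequency $k$ is bounded by $\sqrt2e^{2\gamma k}$ in $D_\gamma$.

Apply (21) to products of two components. The matrix $\sum c_i\varphi(x_i)\varphi(x_i)^\top$ differs from the identity by at most $e^{-\eta t+o(t)}$ in each entry. Its determinant thus exceeds $1/2$ for large $t$. By the Cauchy–Binet formula, there is a set $S$ of $d$ indices with

$$W^2\prod_{i\in S}|c_i|\ge\tfrac12m^{-d},\qquad\text{where } W=|\det(\varphi(x_i))_{i\in S}|.$$

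Hadamard's inequality gives $W\le d^{d/2}$. Hence, by (21),

$$W\prod_{i\in S}w(x_i)\ge\varepsilon^{-d}e^{-O(t\log t)}.$$

Divide each component of frequency $k$ by $\sqrt2e^{2\gamma k}$, so that it belongs to the class, and apply (14). We get

$$\mathcal H(w)\ge d\log\frac1\varepsilon-2\gamma K(K+1)-O(t\log t)=\Big[\frac{1-\eta}{2\gamma}-\frac{(1-\eta)^2}{8\gamma}-o(1)\Big]t^2.$$

Letting $\eta\to0$ gives the constant $3/(8\gamma)$. □

**Remark 2.** The proofs also give asymptotically optimal designs. To find a hidden value $f(z)$ within $e^{-t}$, one should learn $f(x)$, $x\in E$, within $e^{-t\kappa g(x,z)}$. The number of correct digits across the window should thus be proportional to the Green function with pole at the target.

**Remark 3.** By Theorem 3 and Markov's inequality, the exponents in Theorems 4 and 5 are the same at every fixed confidence level. The lower-order terms of $\log r_n$ are not determined here.

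## 5. Appendix

5.1. PROOF OF PROPOSITION 1. Choose $h_k\in\mathcal F$ with $|h_k|_{w_{k-1}}\le1$ and $h_k(x_k)\ge M\delta_k/2$. Lemma 1 with $\lambda=1/m$ produces elements of $\mathcal F$ and gives the first inequality in (2).

For the second, we partition $\mathcal F$ inductively into at most $(2M)^k$ cells of $|\cdot|_{w_k}$-diameter at most 1. Let $f,f'$ share a cell at stage $k-1$. Applying the definition of $\ell_k$ to $(f-f')/2$ gives $|f(x_k)-f'(x_k)|\le2M\delta_k$. So the cell splits into at most $2M$ parts, on each of which $f(x_k)$ varies by at most $\delta_k$. A set with mutual distances exceeding 1 meets each final cell at most once.

Finally, suppose the chain is complete. If $h\in\mathcal F$ and $|h|_{w_m}\le1$, then $|h|\le\ell_{m+1}$ on $E$. Hence $|h/M|_w\le1$ and $\|h\|\le M\Delta(w)$. □

5.2. PROOF OF PROPOSITION 2. Let $\mathrm{KL}(a,p)$ be the Kullback–Leibler divergence between Bernoulli laws. With $v=2p-1$,

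$$\mathrm{KL}(\tfrac12,p)=\sum_{k\ge1}\frac{v^{2k}}{2k}>\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}=C.$$

We can therefore fix $0<\beta<p-\frac12$ with $\mathrm{KL}(\frac12+\beta,p)>C$. Next choose $0<R<C$ and an integer $K\ge2$ with

$$R>C-\beta^2,\qquad\frac K{(K-1)R}<\frac{1+\eta}C.$$

Put $q=4e^{-Rb}$, where $b$ is the least integer for which $8q^{K-1}\le e^{-s}$. For large $s$ we have $q\le1/4$ and $Kb\le(1+\eta)s/C$.

*The procedure.* Start with $z_0=0$ and perform $K$ blocks of $b$ observations. In block $j$, draw $u_j$ uniformly from $[-1,1]$. Apply Theorem 1, rescaled to the interval

$$z_{j-1}+q^{j-1}[u_j-2,u_j+2],$$

and call its output $z_j$. A block is *balanced* if its fraction of ones lies in $[\frac12-\beta,\frac12+\beta]$. Accept $\hat\theta=z_K$ if all blocks are balanced, and reject otherwise.

*Proof of (3).* Condition on a past with $|\theta-z_{j-1}|\le q^{j-1}$. The rescaled parameter lies in $[0,1]$ and, owing to $u_j$, has density at most 2. By Theorem 1, the block *succeeds*, meaning that $|\theta-z_j|\le q^j$, with probability at least $1-e^{-cb}$.

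Fix the internal randomization of the search. A given answer word means success only on a set of parameters of probability at most $4e^{-Rb}$. By Hoeffding's inequality, at most $2^{b+1}e^{-2\beta^2b}$ words are unbalanced. So the probability of an unbalanced successful block with $\beta^2/2$-typical noise, in the sense of Section 3.2, is at most

$$2^{b+1}e^{-2\beta^2b}\cdot4e^{-Rb}\cdot2^{-b}e^{(C+\beta^2/2)b}\le8e^{-\beta^2b/2}.$$

Atypical noise has probability at most $e^{-cb}$. Thus the block is both successful and balanced, except with exponentially small probability. Summing over the $K$ blocks proves (3).

*Proof of (4).* The output $z_K$ and all levels used after block $j$ lie within $3q^j/(1-q)\le4q^j$ of $z_j$. Let $j\in\{0,\dots,K\}$ be the first index with $|\theta-z_j|>4q^j$. If there is none, the error is at most $4q^K$.

If there is one, all later noise-free answers coincide. By Chernoff's bound, each later block is balanced with conditional probability at most $e^{-b\,\mathrm{KL}(1/2+\beta,p)}\le q$. The conditional probability of acceptance is then at most $q^{K-j}$. The error is at most $8q^{j-1}$ if $j\ge1$, and at most $|\theta|+4$ if $j=0$.

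In each of these disjoint cases, the conditional expectation of $|\hat\theta-\theta|\mathbf 1\{\text{accept}\}$ is at most $8q^{K-1}(1+|\theta|)\le e^{-s}(1+|\theta|)$. □
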